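# Nearly Tight Bit Complexity of High-Dimensional Federated Optimization under High Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that exploit Hessian similarity are compared by the number of vectors they exchange, and they are proved optimal only against methods whose messages have a prescribed form. We count bits and allow every protocol. Consider $n\ge2$ clients with $\mu$-strongly convex losses on $\mathbb R^d$ and mean-square Hessian dissimilarity $\delta$. Suppose that $\kappa=\delta/\mu$ exceeds a constant multiple of $\sqrt n$, and that $d$ exceeds a fixed polynomial in $n$, $\kappa$ and $1/\varepsilon$. We prove that reaching relative accuracy $\varepsilon\le1/40$ requires the clients to send
$$\Omega\big(d\,n^{3/4}\sqrt\kappa\,\log(1/\varepsilon)\big)$$
bits. This holds for quadratic losses, with free broadcast and unlimited local computation. Up to a constant, the bound equals the number of real coordinates sent by AccSVRS. Given bounds on the solution and on the local gradients there, a quantized accelerated stochastic proximal method attains it up to logarithmic factors. We also derive lower bounds for smooth problems, convex problems and monotone inclusions.

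## 1 INTRODUCTION

In Federated Learning, the data stay with the clients, and the main cost of training is communication. The task is to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where the differentiable loss $f_i$ is known only to client $i$. We start from $x_0=0$ and denote the solution by $x_*$. Two assumptions define the setting.

**Assumption 1 (Hessian similarity).** For all $x,y\in\mathbb R^d$,
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\delta^2\|x-y\|^2.$$

**Assumption 2 (Strong convexity).** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

Similarity of this kind goes back to Shamir et al. (2014), and Szlendak et al. (2022) used its mean-square form to study compression. Put $\kappa=\delta/\mu$. Khaled and Jin (2023) showed that the stochastic proximal method L-SVRP needs $\widetilde O(n+\kappa^2)$ vector exchanges, and $\widetilde O(n+n^{3/4}\sqrt\kappa)$ after acceleration. Gasanov and Richtárik (2024) proved the bound $\widetilde O(n+n\kappa)$ for L-SVRP, an improvement in the high dissimilarity regime $\kappa\ge n$. The AccSVRS method of Lin et al. (2023) reduces the objective gap by a factor $\varepsilon$ with
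$$O\big((n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon)\big)\tag{2}$$
exchanges in expectation.

Each exchange carries $d$ numbers. A client could instead send a sketch, a few coordinates, or a coded description of part of its Hessian. How much could such messages save? We show that, in high dimension and under high dissimilarity, they save at most the word length.

### 1.1 Contributions

All our lower bounds assume that $d$ exceeds a fixed polynomial in the other parameters. Below, $C$ is a universal constant.

1. For $\kappa\ge C\sqrt n$, every randomized protocol needs $\Omega(d\,n^{3/4}\sqrt\kappa\log(1/\varepsilon))$ bits under Assumptions 1 and 2 (Corollary 1). This is $d$ times (2). On an explicit random quadratic problem, a protocol with a smaller budget fails with probability tending to one (Theorem 1).

2. Given bounds on $\|x_*\|$ and $\|\nabla f_i(x_*)\|$, this rate is attained in bits up to logarithmic factors, without smoothness (Theorem 2).

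3. The same random problem gives three further lower bounds (Corollaries 1–3):
   - $\Omega(d\sqrt{nL/\mu}\log(1/\varepsilon))$ for $L$-smooth losses with $L/\mu\ge Cn$;
   - $\Omega(d\,n^{3/4}\sqrt{\delta R^2/\varepsilon})$ for convex losses with $\|x_*\|\le R$ and $\delta R^2/\varepsilon\ge C\sqrt n$;
   - $\Omega(d\sqrt n\,\kappa\log(1/\varepsilon))$ for strongly monotone inclusions with $\kappa\ge C\sqrt n$.

Section 2 reviews earlier lower bounds and introduces the model and the hard problem. Section 3 contains the analysis and its consequences. The remaining proofs are in the appendix.

## 2 THE IMPORTANCE OF COUNTING BITS

### 2.1 Lower Bounds for Restricted Methods

Arjevani and Shamir (2015) proved round lower bounds under similarity for methods that obey a span condition. They asked for multi-round bounds without such a condition. Lin et al. (2023) nearly matched (2) in a proximal oracle model. Wang (2026) allowed adaptive client selection for zero-respecting methods, and noted that unrestricted messages are not covered. For smooth losses, Woodworth and Srebro (2016) treated all randomized algorithms that query values, gradients and proximal points. He et al. (2023) treated linear-span methods with unbiased compressors.

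These arguments do not count bits. A chain whose links are assigned to clients has a short description, which an unrestricted protocol can simply transmit. Nor does it help to place $n/2$ hard two-client problems on disjoint blocks of coordinates. Every message then has only $O(d/n)$ coordinates, and the factor $n$ cancels. To obtain $d$ times (2), we need a problem in which most clients must repeatedly send messages of full length.

### 2.2 Removing the Restrictions

We use the blackboard model of communication complexity.

**Definition 1 (Protocol).** Clients write bits on a public board, one at a time. The board and the public coins determine who writes next, or whether to stop. Each bit is an arbitrary measurable function of the writer's loss, the board, and the public and private coins. The output $\hat x$ is a function of the board and the public coins. The cost is the number of bits written.

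A server without data can be simulated by every client, so its messages are free. The model covers local training, adaptive sampling, biased or unbiased compression, and second-order methods.

For unrestricted protocols, Tsitsiklis and Luo (1987) proved an $\Omega(d\log(1/\varepsilon))$ bound with two clients. Korhonen and Alistarh (2021) obtained bounds of order $nd$ times a logarithm with private channels. Vempala et al. (2020) studied linear systems, regression and linear programming in terms of dimension and input precision. These results do not give a polynomial dependence on $\kappa$.

### 2.3 Randomly Rotated Hessians

Gasanov and Richtárik (2024) test L-SVRP on quadratics with independent random eigenbases. With a two-point spectrum, this ensemble is hard for every protocol.

Let $n$ divide $d$. Let $P_1,\dots,P_n$ be the orthogonal projectors onto independent, uniformly random subspaces of dimension $d/n$, and put $W=\sum_iP_i$. Given $\beta>0$, define $\rho\in(0,1)$ and $a>0$ by
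$$\frac{n\rho}{(n-1)(1-\rho)^2}=\frac{\beta}{n\mu},\qquad a=\frac{(n-1)(1-\rho)}{n-1+\rho}.$$
For a fixed unit vector $b$, the losses are
$$f_i(x)=\frac12x^\top(\mu I+\beta P_i)x-\frac\mu a\langle b,x\rangle.\tag{3}$$

The proof has three steps.

1. After a cheap modification of the protocol, the best public estimate of $x_*$ moves in small, nearly orthogonal steps. It therefore passes through $\Omega(\log(1/\varepsilon)/(1-\rho))$ stages.
2. In each stage, at least half of the clients disclose a new direction that lies almost inside their private subspace.
3. Each such direction costs $\Omega(d)$ bits.

Several tools come from other areas. The modification adapts the clean-up step of Girish et al. (2023). Equations (5) below are cavity equations of the kind used by Opper and Winther (2005) and Rangan et al. (2019). The matrix $W$ resembles a square Wishart matrix, which Braverman et al. (2020) used for query lower bounds.

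## 3 THEORETICAL ANALYSIS

In Sections 3.1–3.3 we assume $n\ge2$, $\beta\ge10^7n\mu$ and $0<\varepsilon\le1/2$. Then
$$\theta:=1-\rho^2\le2(1-\rho)\le\sqrt{8n\mu/\beta}<10^{-3}.\tag{4}$$

Define
$$B_i=\frac{I-nP_i}{n-1}.$$
This matrix has mean zero and eigenvalues $-1$ and $1/(n-1)$. Evaluating $(I+\rho B_i)^{-1}$ on the two eigenspaces gives
$$\sum_i(I+\rho B_i)^{-1}-(n-1)I=a\Big(I+\frac\beta{n\mu}W\Big).$$
The right-hand side maps $x_*$ to $b$, so $\|x_*\|\le1/a$. Put $h_i^*=(I+\rho B_i)^{-1}x_*$ and $m_i^*=x_*-h_i^*$. The optimality condition becomes
$$x_*=b+\sum_jm_j^*,\qquad h_i^*=b+\sum_{j\ne i}m_j^*,\qquad m_i^*=\rho B_ih_i^*.\tag{5}$$

**Conventions.** Let $\Lambda=n\beta/(\mu\varepsilon)$, and assume $d\ge\Lambda^{C_0}$ for a sufficiently large universal $C_0$.

- The letter $M$ denotes a number at most $(\Lambda\log d)^{O(1)}$, which may change between lines. For example, $1/a$, $1/\theta$ and $1/(1-\rho)$ are at most $M$.
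- An event holds *with high probability* (w.h.p.) if it fails with probability at most $Md^{-1/16}$.
- A random quantity is *negligible* if its norm is at most $Md^{-1/16}$ w.h.p. We write $\approx$ and $\lessapprox$ for equality and inequality up to a negligible term.
- A relation holds *uniformly* if the maximum of its error over time is negligible.

A sum of $M$ negligible terms is negligible, and so is a negligible term multiplied by $M$. By the choice of $C_0$, the negligible terms below are w.h.p. smaller than any prescribed fixed power of $1/\Lambda$.

### 3.1 Bounding What the Board Reveals

The first lemma is a level-one inequality for random projectors.

**Lemma 1.** For every event $E$ of positive probability,
$$\sum_i\big\|\mathbb E[P_i\mid E]-I/n\big\|_F^2\le\frac4d\log_2\frac1{\Pr(E)}.$$

*Proof.* Put $Z_i=\mathbb E[P_i\mid E]-I/n$, so that $\|Z_i\|\le1$, and let $s=\sum_i\|Z_i\|_F^2$. Jensen's inequality, independence and Lemma 6(a) in Appendix A give
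$$\Pr(E)\,e^{ds/4}\le\mathbb E\exp\Big(\frac d4\sum_i\langle Z_i,P_i-I/n\rangle\Big)\le e^{ds/16}.$$
Since $\frac{16}3\ln2\le4$, the claim follows. ∎

Fix a deterministic protocol that writes exactly $T\le\Lambda d$ bits. We extend it to a protocol made of *moves*. Move $t$ is a finite string written by one client $i_t$, who is determined by the earlier moves. Let $\mathcal F_t$ be generated by the first $t$ moves, and put
$$\bar P_{i,t}=\mathbb E[P_i\mid\mathcal F_t],\qquad\bar B_{i,t}=\mathbb E[B_i\mid\mathcal F_t],\qquad\Delta_{i,t}=\bar B_{i,t}-\bar B_{i,t-1}.$$

**Lemma 2.** There is an extension with $T'$ moves, $T\le T'\le Md$, that has the following properties.

(a) The original output $\hat x$ is $\mathcal F_T$-measurable. The board at time $T'$ determines $x_*$ and all $h_i^*$ to within $1/d$.

(b) $\Delta_{i,t}=0$ unless $i=i_t$.

(c) For all $i,t$ and every $\mathcal F_t$-measurable matrix $X$,
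$$\operatorname{Var}(\langle X,B_i\rangle\mid\mathcal F_t)\le d^{-1/2}\|X\|_F^2.$$

(d) We have $\sum_i\mathbb E\|\bar B_{i,T'}\|_F^2\le M$ and
$$\sum_i\|\bar P_{i,T}-I/n\|_F^2\lessapprox4T/d.\tag{6}$$

The proof is in Appendix B. Since time is discrete, (c) also holds at stopping times.

### 3.2 Bounding the Progress of One Move

We track the solution of (5) with public martingales. Let $H=10/(1-\rho)^3$, and let $\operatorname{clip}$ be the projection onto the ball of radius $H$. Starting from $m_{i,0}=0$, define
$$m_{i,t}=m_{i,t-1}+\rho\,\Delta_{i,t}\operatorname{clip}(h_{i,t-1}),\qquad h_{i,t}=b+\sum_{j\ne i}m_{j,t},\qquad x_t=b+\sum_jm_{j,t}.$$
Orthogonality of martingale increments and Lemma 2(d) give $\mathbb E\|m_{i,T'}\|^2\le M$.

The increments of $m_j$ point in directions that are new to the board, in the following sense.

**Lemma 3.** Let $\tau\le T'$ be a stopping time. Let $(L_t)_{\tau\le t\le T'}$ be a martingale of matrices with $d$ columns, and suppose $\mathbb E\|L_{T'}\|_F^2\le M$. Then for each $j$, uniformly in $t\ge\tau$,
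$$\sum_{\tau<s\le t}L_{s-1}(m_{j,s}-m_{j,s-1})\approx0.$$

The proof is in Appendix C. This lemma reduces the analysis to a few scalars. Put
$$Q_{i,t}=\sum_{s\le t}\|m_{i,s}-m_{i,s-1}\|^2,\qquad Q_t=\sum_iQ_{i,t},\qquad V_t=\frac{n\rho^2}{(n-1)\theta}-Q_t,$$
$$p_{i,t}=\frac{\rho^2}{n-1}(1+Q_t-Q_{i,t})-Q_{i,t}.\tag{7}$$
Summing (7) over $i$ gives
$$\sum_ip_{i,t}=\theta V_t.\tag{8}$$
We will see that $V_t$ measures the error that remains, and that $p_{i,t}$ measures the residual of client $i$.

**Lemma 4.** The following hold for all $i,j$.

(a) Uniformly, $\rho\bar B_{i,t}h_{i,t}\approx m_{i,t}$. W.h.p., $\|h_{i,t}\|\le H$ and $\|m_{i,t}\|\le H$ for all $t$.

(b) Uniformly, $\langle b,m_{i,t}\rangle\approx0$ and $\langle m_{i,t},m_{j,t}\rangle\approx\mathbf 1_{i=j}Q_{i,t}$. For stopping times $\tau\le\tau'$,
$$\langle m_{i,\tau},m_{j,\tau'}\rangle\approx\mathbf 1_{i=j}Q_{i,\tau}.$$

(c) Uniformly,
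$$p_{i,t}\approx\mathbb E\big[\|\rho B_ih_{i,t}-m_{i,t}\|^2\mid\mathcal F_t\big]\ge0.$$

(d) Uniformly, $V_{t-1}-V_t\lessapprox\theta V_{t-1}$.

*Proof.* (a) Let $e_{i,t}=\rho\bar B_{i,t}h_{i,t}-m_{i,t}$, so that $e_{i,0}=0$. If $i=i_t$, then $h_i$ does not change in move $t$. If $i\ne i_t$, then $\bar B_i$ and $m_i$ do not change. Hence, as long as clipping has been inactive,
$$e_{i,t}=\rho\sum_{s\le t}\bar B_{i,s-1}(h_{i,s}-h_{i,s-1}).$$
By Lemma 3 with $L_t=\bar B_{i,t}$, the right-hand side is uniformly negligible. Whenever $\sum_i\|e_{i,t}\|\le1$, Lemma 7 in Appendix A gives $\|h_{i,t}\|,\|m_{i,t}\|\le H$. Clipping is then inactive in the next move. Induction on $t$ proves (a).

(b) The first relation is Lemma 3 with $L_t=b^\top$. Only one of the martingales $m_i$ changes in each move, so
$$\langle m_{i,t},m_{j,t}\rangle-\mathbf 1_{i=j}Q_{i,t}=\sum_{s\le t}\big(\langle m_{i,s-1},m_{j,s}-m_{j,s-1}\rangle+\langle m_{j,s-1},m_{i,s}-m_{i,s-1}\rangle\big).$$
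Apply Lemma 3 with $L_t=m_{i,t}^\top$ and with $L_t=m_{j,t}^\top$. For the last relation, also apply it from time $\tau$ with the constant $L_t=m_{i,\tau}^\top$.

(c) The eigenvalues of $B_i$ give $(n-1)B_i^2=I-(n-2)B_i$. Expand the square and use (a). Up to a uniformly negligible term, the conditional expectation equals
$$\frac{\rho^2}{n-1}\|h_{i,t}\|^2-\frac{(n-2)\rho}{n-1}\langle h_{i,t},m_{i,t}\rangle-\|m_{i,t}\|^2.$$
By (b), this is $p_{i,t}$ up to a uniformly negligible term.

(d) For $i=i_t$, the quantity $Q_t-Q_{i,t}$ does not change in move $t$. By (7), (c) and (8),
$$V_{t-1}-V_t=p_{i,t-1}-p_{i,t}\lessapprox\sum_jp_{j,t-1}=\theta V_{t-1}.\qquad∎$$

The next lemma relates $V_T$ to the error of the output.

**Lemma 5.** We have $\|x_*\|^2\approx1+V_0$, $\ \langle b,x_*\rangle\approx1$, and $V_T\lessapprox\|\hat x-x_*\|^2$.

*Proof.* Among inputs that produce the same final board, $h_i^*$ varies by at most $2/d$ and $m_i^*$ by at most $4/d$. Averaging $m_i^*=\rho B_ih_i^*$ over those inputs gives
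$$\|\rho\bar B_{i,T'}h_i^*-m_i^*\|\le6/d.$$
Apply Lemma 7 to the differences $m_{i,T'}-m_i^*$, with $c=0$ and $C_i=\bar B_{i,T'}$. Together with Lemma 4(a), this gives
$$m_{i,T'}\approx m_i^*,\qquad h_{i,T'}\approx h_i^*,\qquad x_{T'}\approx x_*.$$
For every input with the same final board, the residual $\|\rho B_ih_{i,T'}-m_{i,T'}\|$ is at most $\|h_{i,T'}-h_i^*\|+\|m_{i,T'}-m_i^*\|+6/d$, where the starred vectors belong to the actual input. Lemma 4(c) therefore gives $p_{i,T'}\approx0$, and (8) gives $V_{T'}\approx0$.

Lemma 4(b) now yields the first two claims, together with
$$\|x_{T'}-x_T\|^2\approx Q_{T'}-Q_T\approx V_T.$$
We may assume $\|\hat x\|\le1/a$, since projecting onto this ball does not increase the error. Lemma 3, applied from time $T$ with the constant $L_t=(\hat x-x_T)^\top$, gives $\langle\hat x-x_T,x_{T'}-x_T\rangle\approx0$. Hence
$$\|\hat x-x_*\|^2\approx\|\hat x-x_T\|^2+V_T.\qquad∎$$

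### 3.3 Combined Analysis

**Theorem 1.** There is a universal constant $C_0$ with the following property. Let $n\ge2$, $\beta\ge10^7n\mu$ and $0<\varepsilon\le1/2$. Let $d\ge(n\beta/(\mu\varepsilon))^{C_0}$ be a multiple of $n$. If a randomized protocol always writes at most
$$10^{-6}\,d\sqrt{n\beta/\mu}\,\ln(1/\varepsilon)$$
bits, then on the random problem (3),
$$\Pr\big(\|\hat x-x_*\|^2\le\varepsilon\|x_*\|^2\big)\le d^{-1/20}.$$
Moreover, there is a deterministic $R_0>0$ such that, with probability at least $1-d^{-1/20}$,
$$R_0\le\|x_*\|\le2R_0,\qquad f(0)-f(x_*)\le\tfrac52\mu\|x_*\|^2.\tag{9}$$

*Proof.* We have $f(0)-f(x_*)=\frac\mu{2a}\langle b,x_*\rangle$ and
$$\frac1a\le\frac2{1-\rho}\le\frac4\theta\le4(1+V_0).$$
So (9) follows from Lemma 5, with $R_0=\frac23\sqrt{1+V_0}$.

For the main claim, fix all coins and pad the protocol to a fixed length $T$ within the budget.

*Step 1: stages.* Put
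$$k=\Big\lfloor\frac{\ln(1/\varepsilon)}{400\,\theta}\Big\rfloor\ge\frac{\ln(1/\varepsilon)}{800\,\theta},\qquad v_l=(1-100\theta)^lV_0\quad(0\le l\le k).$$
Then $v_k\ge e^{-200\theta k}V_0\ge\sqrt\varepsilon\,V_0$. Since $V_0\ge999$, we also have $\varepsilon(1+V_0)\le0.72\sqrt\varepsilon\,V_0$. By Lemma 5, w.h.p. a successful output implies the event
$$\mathcal E=\{V_T\le v_k\}.$$
It remains to show that $\Pr(\mathcal E)\le Md^{-1/16}$.

Let $\tau_l$ be the first time $t\le T$ with $V_t\le v_l$, or $T$ if there is none. On $\mathcal E$, Lemma 4(d) gives $(1-\theta)v_l\lessapprox V_{\tau_l}\le v_l$. Hence, on $\mathcal E$,
$$99\,\theta v_l\lessapprox Q_{\tau_{l+1}}-Q_{\tau_l}\qquad(0\le l<k).\tag{10}$$
All margins used below are at least a constant times $\theta v_k/n\ge\Lambda^{-O(1)}$, so they absorb negligible terms w.h.p.

*Step 2: half of the clients contribute to each stage.* Call $(i,l)$ *good* if
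$$p_{i,\tau_l}+p_{i,\tau_{l+1}}\le5\theta v_l/n.$$
On $\mathcal E$, the left-hand sides sum over $i$ to at most $2\theta v_l$, by (8). They are nonnegative up to negligible terms. So w.h.p. on $\mathcal E$, every stage has at least $n/2$ good clients.

Subtracting two instances of (7) gives
$$(n-1+\rho^2)(Q_{i,\tau_{l+1}}-Q_{i,\tau_l})=\rho^2(Q_{\tau_{l+1}}-Q_{\tau_l})-(n-1)(p_{i,\tau_{l+1}}-p_{i,\tau_l}).$$
By (4) and (10), w.h.p. on $\mathcal E$ every good pair satisfies
$$Q_{i,\tau_{l+1}}-Q_{i,\tau_l}\ge93\,\theta v_l/n.\tag{11}$$

*Step 3: each good pair discloses a new direction.* Define the public vectors
$$z_{i,t}=\frac\rho{n-1}h_{i,t}-m_{i,t},\qquad y_{i,l}=z_{i,\tau_{l+1}}-z_{i,\tau_l}.$$
By Lemma 4(b), the increments $m_{j,\tau_{l+1}}-m_{j,\tau_l}$ for distinct pairs $(j,l)$ have negligible inner products. Their squared norms are $Q_{j,\tau_{l+1}}-Q_{j,\tau_l}$ up to negligible terms. Thus $\langle y_{i,l},y_{i,l'}\rangle\approx0$ for $l\ne l'$. By (11), w.h.p. on $\mathcal E$ every good pair also satisfies
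$$\|y_{i,l}\|^2\ge90\,\theta v_l/n.\tag{12}$$

The definition of $B_i$ gives
$$z_{i,t}=\frac{\rho n}{n-1}P_ih_{i,t}+(\rho B_ih_{i,t}-m_{i,t}).$$
Fix $\tau=\tau_l$ and write $z=z_{i,\tau}$. By Lemma 4(c),
$$z^\top(I-\bar P_{i,\tau})z=\mathbb E\big[\|(I-P_i)z\|^2\mid\mathcal F_\tau\big]\lessapprox p_{i,\tau}.$$
By Lemma 2(c), the second moment of $z^\top(\bar P_{i,T}-\bar P_{i,\tau})z$ given $\mathcal F_\tau$ is at most $d^{-1/2}\|z\|^4$. Since $\|z\|\le2H$ w.h.p., this difference is negligible. We may therefore replace $\bar P_{i,\tau}$ by $\bar P_{i,T}$. As $I-\bar P_{i,T}\succeq0$, every good pair satisfies
$$y_{i,l}^\top(I-\bar P_{i,T})\,y_{i,l}\lessapprox2(p_{i,\tau_l}+p_{i,\tau_{l+1}})\le10\,\theta v_l/n.\tag{13}$$

*Step 4: counting.* Work on $\mathcal E$ and on the high-probability events above. Let $Z_i=\bar P_{i,T}-I/n$, and let $u_{i,l}=y_{i,l}/\|y_{i,l}\|$ for good pairs. Since $1-\frac19-\frac1n\ge\frac7{18}$, inequalities (12) and (13) give
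$$u_{i,l}^\top Z_iu_{i,l}\ge0.38.$$
Let $k_i$ be the number of good stages of client $i$, and let $Y_i$ be the sum of $u_{i,l}u_{i,l}^\top$ over those stages. Near-orthogonality gives $\|Y_i\|_F^2\le1.1k_i$, while $\langle Y_i,Z_i\rangle\ge0.38k_i$. By the Cauchy–Schwarz inequality, $\|Z_i\|_F^2\ge k_i/8$. Therefore
$$\sum_i\|Z_i\|_F^2\ge\frac{nk}{16}.$$
On the other hand, (4) and the budget give $4T/d\le nk/32$, which contradicts (6). Hence $\mathcal E$ lies in the union of the exceptional events. The success probability is at most $Md^{-1/16}\le d^{-1/20}$. ∎

### 3.4 Interpretation of Results

We now express Theorem 1 through the parameters of the problem. In the corollaries, $C$ is a sufficiently large universal constant, and the cost of a protocol is its largest expected cost over the stated class.

**Corollary 1.** Let $n\ge2$, $\delta/\mu\ge C\sqrt n$, $L/\mu\in[Cn,\infty]$, $\varepsilon\le1/40$ and $d\ge(n\kappa/\varepsilon)^C$. Consider the quadratic problems with $L$-smooth losses that satisfy Assumptions 1 and 2. Suppose that on each of them a protocol guarantees
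$$\mathbb E\|\hat x-x_*\|^2\le\varepsilon\|x_*\|^2\qquad\text{or}\qquad\mathbb Ef(\hat x)-f(x_*)\le\varepsilon\big(f(0)-f(x_*)\big).$$
Then its cost is
$$\Omega\Big(d\,\min\big\{n^{3/4}\sqrt{\delta/\mu},\ \sqrt{nL/\mu}\big\}\log\frac1\varepsilon\Big).$$

*Proof.* Round $d$ down to a multiple of $n$, and let every loss equal $\frac\mu2\|\cdot\|^2$ on the unused coordinates. Take (3) with $\beta=\min\{\sqrt n\,\delta/5,\ L-\mu\}$. The losses are $L$-smooth and $\mu$-strongly convex. By Lemma 6(c), $\|W\|\le25$ with probability at least $1-e^{-0.4d}$. In that case Assumption 1 holds, because
$$\frac{\beta^2}n\sum_i\|(P_i-W/n)z\|^2\le\frac{\beta^2}n\,z^\top Wz\le\delta^2\|z\|^2.$$

Stop the protocol once it has written four times its cost. Consider an admissible problem that satisfies (9). By Markov's inequality and strong convexity, with probability at least $1/2$ the protocol finishes with $\|\hat x-x_*\|^2\le20\varepsilon\|x_*\|^2$. Its overall success probability is therefore at least $1/3$. Apply Theorem 1 with accuracy $20\varepsilon$. ∎

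Taking $L=\infty$ gives the bound in the abstract. Theorem 1 holds at constant accuracy, so it also covers convex problems.

**Corollary 2.** Let $n\ge2$, $\delta R^2/\varepsilon\ge C\sqrt n$ and $d\ge(n\delta R^2/\varepsilon)^C$. Suppose that a protocol guarantees $\mathbb Ef(\hat x)-f(x_*)\le\varepsilon$ for all convex quadratic losses that satisfy Assumption 1 and $\|x_*\|\le R$. Then its cost is $\Omega(d\,n^{3/4}\sqrt{\delta R^2/\varepsilon})$.

Sadiev et al. (2024) extended L-SVRP to monotone inclusions, where the task is to find the zero $z_*$ of $F=\frac1n\sum_iF_i$. The dependence on $\kappa$ in our lower bound becomes linear there.

**Corollary 3.** Let $n\ge2$, $\kappa\ge C\sqrt n$, $\varepsilon\le1/40$ and $d\ge(n\kappa/\varepsilon)^C$. Consider affine $\mu$-strongly monotone operators $F_i$ on $\mathbb R^d$ that satisfy Assumption 1 with $F_i$ in place of $\nabla f_i$. A protocol that guarantees $\mathbb E\|\hat z-z_*\|^2\le\varepsilon\|z_*\|^2$ on this class has cost $\Omega(d\sqrt n\,\kappa\log(1/\varepsilon))$.

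Both corollaries are proved in Appendix D. Finally, the accelerated scheme of Khaled and Jin (2023) tolerates quantization, even when the losses are not smooth.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\kappa\ge\sqrt n$. Suppose that bounds $\|x_*\|\le R$ and $\max_i\|\nabla f_i(x_*)\|\le G$ are known. For $\varepsilon\in(0,1)$, put $\Gamma=(n+\kappa+G/(\mu R))/\varepsilon$. There is a protocol that writes
$$O\big(d\,n^{3/4}\sqrt\kappa\,\log^3\Gamma\big)$$
bits and achieves $\|\hat x-x_*\|^2\le\varepsilon R^2$ with probability at least $0.9$.

The proof is in Appendix E.

**Remark 1.** On the event (9), problem (3) satisfies the additional bounds of Theorem 2 with $R=2R_0$ and $G=\beta R$. In the regime of Corollary 1 with $L=\infty$, the two theorems therefore match up to a polylogarithmic factor in $n\kappa/\varepsilon$.

**Remark 2.** The term $d\sqrt{nL/\mu}\log(1/\varepsilon)$ in Corollary 1 is, up to a constant, the number of coordinates sent by Katyusha (Allen-Zhu, 2017) in that regime. So under smoothness, too, arbitrary compression saves at most the word length over accelerated client sampling.

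**Remark 3.** Some lower bound on $d$ is necessary, because in low dimension the clients can upload their Hessians. We have not optimized the exponent $C_0$ or the numerical constants. The low dissimilarity regime $\kappa\ll\sqrt n$ is not covered.

## References

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.

E. Gasanov and P. Richtárik. Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619, 2024.

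U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. *ICLR*, 2023.

J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*, 2023.

M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.

S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 2019.

A. Sadiev, L. Condat, and P. Richtárik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.

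M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

R. Szlendak, A. Tyurin, and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Auxiliary facts

**Lemma 6.** Let $n\ge2$, and let $P$ be a uniformly random orthogonal projector of rank $r=d/n$.

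(a) For symmetric $Z$ with $\|Z\|\le1$,
$$\mathbb E\exp\big(\tfrac d4\langle Z,P-I/n\rangle\big)\le\exp\big(\tfrac d{16}\|Z\|_F^2\big).$$

(b) For every matrix $X$, $\operatorname{Var}\langle X,P\rangle\le\|X\|_F^2/d$.

(c) The sum $W$ of $n$ independent copies satisfies $\Pr(\|W\|>25)\le e^{-0.4d}$.

*Proof.* Realize $P$ as the projector onto the range of a standard Gaussian matrix $G\in\mathbb R^{d\times r}$. Rotational invariance gives $\mathbb E[GG^\top\mid P]=dP$. Hence $\mathbb E\varphi(P)\le\mathbb E\varphi(GG^\top/d)$ for every convex $\varphi$. In particular,
$$\mathbb E\exp\big(\tfrac d4\langle Z,P\rangle\big)\le\det(I-Z/2)^{-r/2}.\tag{14}$$
For $|u|\le1/2$ we have $-\ln(1-u)\le u+u^2$. The logarithm of the right-hand side is therefore at most $\frac r4\operatorname{tr}Z+\frac r8\|Z\|_F^2$. Since $r=d/n\le d/2$, this proves (a).

The same comparison gives $\operatorname{Var}\langle X,P\rangle\le2r\|X\|_F^2/d^2$, which proves (b).

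For a unit vector $v$, (14) with $Z=vv^\top$ gives $\Pr(v^\top Wv\ge12)\le2^{d/2}e^{-3d}$. The unit sphere has a $\frac14$-net with at most $9^d$ points, and $\|W\|$ is at most twice the maximum of $v^\top Wv$ over this net. A union bound proves (c). ∎

**Lemma 7.** Let $C_1,\dots,C_n$ be symmetric matrices with $-I\preceq C_i\preceq I/(n-1)$. For vectors $c,m_1,\dots,m_n$, put
$$x=c+\sum_jm_j,\qquad h_i=x-m_i,\qquad e_i=\rho C_ih_i-m_i.$$
Then each of $\|x\|$, $\|h_i\|$ and $\|m_i\|$ is at most $5s/(1-\rho)^3$, where $s=\|c\|+\sum_j\|e_j\|$.

*Proof.* We have $(I+\rho C_i)h_i=x+e_i$ and $\sum_ih_i=(n-1)x+c$. Therefore
$$\Big[\sum_i(I+\rho C_i)^{-1}-(n-1)I\Big]x=c-\sum_i(I+\rho C_i)^{-1}e_i.$$
The matrix in brackets is at least $aI\succeq\frac{1-\rho}2I$, and $\|(I+\rho C_i)^{-1}\|\le1/(1-\rho)$. Hence $\|x\|\le2s/(1-\rho)^2$ and $\|h_i\|\le3s/(1-\rho)^3$. Finally, $m_i=x-h_i$. ∎

We also use the standard volume bound: a $\xi$-separated subset of a ball of radius $D$ in $\mathbb R^d$ has at most $(1+2D/\xi)^d$ points. For $D\ge\xi$, a vector in this ball can thus be written to accuracy $\xi$ with $O(d\log(2D/\xi))$ bits.

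## B Proof of Lemma 2

*Completing the solution.* After the original $T$ bits, run gradient descent on $f$ from $0$ with stepsize $1/(\mu+\beta)$. At each step, client $i$ writes $P_ix$ to accuracy $\xi$. An exact step contracts the distance to $x_*$ by the factor $1-\mu/(\mu+\beta)$, and rounding adds an error of at most $\xi$.

Take $\xi=1/(Md)$. The iterates stay in a ball of radius $2/a+1$, and $M$ steps give $\|x-x_*\|\le(1-\rho)/(2d)$. Each client then writes $(I+\rho B_i)^{-1}x$ to accuracy $1/(2d)$. The resulting protocol has a fixed length $T'\le Md$ and satisfies (a).

*Clean-up.* Put $\eta=d^{-1/2}$. Move $t$ consists of the $t$-th bit of this protocol, followed by clean-up messages from the same client $i$. As long as some matrix $X$ with $\|X\|_F=1$ satisfies
$$\operatorname{Var}(\langle X,B_i\rangle\mid\text{board})>\eta,$$
choose one such $X$ as a function of the board. The client writes $\langle X,B_i\rangle$, rounded to the nearest multiple of $\sqrt\eta$. Since $|\langle X,B_i\rangle|\le\sqrt d$, a fixed length $\ell=O(\log d)$ suffices for this message. The underlying protocol ignores the clean-up messages.

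After such a message, the conditional variance of $\langle X,B_i\rangle$ is at most $\eta/4$. So the message changes the conditional mean of $B_i$ by at least $3\eta/4$ in expected squared Frobenius norm. Let $\nu$ be the total number of clean-up messages. Orthogonality of martingale increments gives $\frac34\eta\,\mathbb E\nu\le nd$, so every move is almost surely finite. The same argument then gives
$$\tfrac34\eta\,\mathbb E\nu\le S:=\sum_i\mathbb E\|\bar B_{i,T'}\|_F^2.$$

*Properties (b) and (c).* The inputs are independent, and the inputs consistent with a given board form a product set. The conditional law is therefore a product law, and a move changes only the factor of its writer. This proves (b).

Property (c) holds at time $0$ by Lemma 6(b), because $4/d\le\eta$. After each move, the clean-up restores it for the only factor that has changed.

*Property (d).* For fixed $t$, the possible boards $\Pi_t$ after $t$ moves form a prefix-free set. Hence the entropy of $\Pi_t$ is at most its expected length. Also $\|\bar B_{i,t}\|_F\le2\|\bar P_{i,t}-I/n\|_F$. Lemma 1 gives
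$$S\le\frac{16}d(T'+\ell\,\mathbb E\nu)\le\frac{16T'}d+\frac{64\,\ell}{3\eta d}\,S.$$
The last coefficient is at most $1/2$. Thus $S\le M$ and $\ell\,\mathbb E\nu\le M\sqrt d$, so $\ell\nu/d$ is negligible.

By Kraft's inequality, with probability at least $1-1/d$ the realized board $\pi$ at time $T$ satisfies
$$\log_2\frac1{\Pr(\Pi_T=\pi)}\le|\pi|+\log_2d\le T+\ell\nu+\log_2d.$$
Lemma 1 now gives (6). ∎

## C Proof of Lemma 3

Put $D=d^{1/32}$ and $\alpha=d^{-1/8}$. Let $\tilde L_t$ be the projection of $L_t$ onto the Frobenius ball of radius $D$. By Doob's inequality, $\tilde L_t=L_t$ for all $t$, except with probability $Md^{-1/16}$. Write $g_t=\operatorname{clip}(h_{j,t})$. It suffices to show that the martingale with increments $\tilde L_{s-1}\Delta_{j,s}g_{s-1}$ is uniformly negligible.

Set $\sigma_0=\tau$. Let $\sigma_{l+1}$ be the first time $t>\sigma_l$ at which
$$\|L_t-L_{\sigma_l}\|_F^2+\|h_{j,t}-h_{j,\sigma_l}\|^2>\alpha^2,$$
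or $T'$ if there is none. Let $J$ be the number of indices $l$ with $\sigma_l<T'$. Both $L$ and $h_j$ are martingales with second moments at most $M$, so
$$\mathbb EJ\le1+M/\alpha^2.$$

Projections are nonexpansive. Hence, for $\sigma_l<s\le\sigma_{l+1}$,
$$\|\tilde L_{s-1}\Delta_{j,s}g_{s-1}-\tilde L_{\sigma_l}\Delta_{j,s}g_{\sigma_l}\|\le\alpha(D+H)\|\Delta_{j,s}\|_F.$$
For the terms with frozen coefficients, orthogonality of increments gives
$$\mathbb E\Big[\sum_{\sigma_l<s\le\sigma_{l+1}}\|\tilde L_{\sigma_l}\Delta_{j,s}g_{\sigma_l}\|^2\,\Big|\,\mathcal F_{\sigma_l}\Big]\le\mathbb E\big[\|\tilde L_{\sigma_l}(B_j-\bar B_{j,\sigma_l})g_{\sigma_l}\|^2\mid\mathcal F_{\sigma_l}\big].$$
Lemma 2(c), applied to each row of $\tilde L_{\sigma_l}$, bounds the right-hand side by $d^{-1/2}D^2H^2$.

Sum over the intervals and use Lemma 2(d):
$$\mathbb E\sum_{s>\tau}\|\tilde L_{s-1}\Delta_{j,s}g_{s-1}\|^2\le2\alpha^2(D+H)^2M+2d^{-1/2}D^2H^2\,\mathbb EJ\le Md^{-3/16}.$$
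By Doob's inequality, the norm of the martingale ever exceeds $d^{-1/16}$ with probability at most $Md^{-1/16}$. ∎

## D Convex problems and monotone inclusions

In both proofs, we round the dimension and truncate the protocol as in the proof of Corollary 1.

*Proof of Corollary 2.* Take $\mu=64\varepsilon/R^2$ and $\beta=\sqrt n\,\delta/5$. Rescale the linear term of (3) so that (9) holds with $R_0=R/2$. This does not affect relative errors. With probability at least $3/4$, the objective gap of the output is at most $4\varepsilon$. In that case,
$$\|\hat x-x_*\|^2\le8\varepsilon/\mu=R^2/8\le\tfrac12\|x_*\|^2.$$
Apply Theorem 1 with accuracy $1/2$. ∎

*Proof of Corollary 3.* Take problem (3) in half the available dimension, with $\beta=\delta^2/(25\mu)$, and put $c=\sqrt{\mu\beta/n}$. Client $i$ chooses a matrix $U_i$ with orthonormal columns such that $U_iU_i^\top=P_i$. Let $y=(y_1,\dots,y_n)$, where the length of $y_i$ is the rank of $P_i$, and let $E_i$ place a vector in block $i$. Define
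$$F_i(x,y)=\Big(\mu x-\frac\mu ab+nc\,U_iy_i,\ \ \mu y-nc\,E_iU_i^\top x\Big).$$
The linear part is $\mu I$ plus a skew-symmetric matrix, so $F_i$ is $\mu$-strongly monotone. If $\|W\|\le25$, the mean square of the skew-symmetric parts at $(x,y)$ is
$$nc^2\big(\|y\|^2+x^\top Wx\big)\le25\mu\beta\,\|(x,y)\|^2=\delta^2\|(x,y)\|^2.$$
This implies the similarity condition.

The zero of $F$ is $z_*=(x_*,y_*)$, where $y_{*,i}=cU_i^\top x_*/\mu$. On the event (9),
$$\|z_*\|^2=x_*^\top\Big(I+\frac\beta{n\mu}W\Big)x_*=\frac2\mu\big(f(0)-f(x_*)\big)\le5\|x_*\|^2.$$
So with probability at least $3/4$, the first block of $\hat z$ has relative squared error at most $20\varepsilon$. Apply Theorem 1, and note that $\sqrt{n\beta/\mu}=\sqrt n\,\kappa/5$. ∎

These operators are also Lipschitz in mean square, with constant $\delta+\mu$. For that subclass, the bound is $d$ times the number of operator evaluations used by Alacaoglu and Malitsky (2022), up to a constant.

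## E Proof of Theorem 2

Rescale so that $\mu=R=1$, and put $\lambda=\delta/\sqrt n\ge1$.

*Outer loop.* The Moreau envelope
$$\Phi(y)=\min_x\Big\{f(x)+\frac\lambda2\|x-y\|^2\Big\}$$
is $\lambda$-smooth and $\frac12$-strongly convex, and its minimizer is $x_*$. Its gradient is $\lambda(y-p(y))$, where $p(y)=\operatorname{prox}_{f/\lambda}(y)$.

Run Nesterov's constant-momentum method on $\Phi$ from $0$. If all gradient errors have norm at most $e$, Proposition 4 of Schmidt et al. (2011) implies
$$\sqrt{\Phi(x^j)-\Phi(x_*)}\le\big(1-(2\lambda)^{-1/2}\big)^{j/2}\sqrt\lambda+2je.$$
It therefore suffices to compute $p(y)$ to accuracy $\Gamma^{-O(1)}$ at $J=O(\sqrt\lambda\log\Gamma)$ points. These points have norm $\Gamma^{O(1)}$.

*Inner loop.* Fix $y$, and write
$$p=p(y),\qquad\phi_i=f_i+\frac\lambda2\|\cdot-y\|^2,\qquad\psi_i=f_i-f.$$
Then $\nabla\phi_i(p)=\nabla\psi_i(p)$. Put $s=1/(8n)$ and $\gamma=s/\lambda$, so that $\gamma^2\delta^2=s/8$.

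An epoch starts at a reference point $w$ and takes $24n$ steps. In each step, a uniformly random client $i$ writes a point $x^+$ within $\xi$ of
$$\operatorname{prox}_{\gamma\phi_i}\big(x+\gamma\nabla\psi_i(w)\big).$$
This proximal map is $(1+s)^{-1}$-Lipschitz and sends $p+\gamma\nabla\psi_i(p)$ to $p$. The vectors $\nabla\psi_i(w)-\nabla\psi_i(p)$ have mean zero. Assumption 1 and Young's inequality give
$$\mathbb E\|x^+-p\|^2\le\frac{\|x-p\|^2+\frac s8\|w-p\|^2}{1+s}+\Big(1+\frac1s\Big)\xi^2.$$
Since $(1+s)^{-24n}\le1/8$, the last point $w^+$ of the epoch satisfies
$$\mathbb E\|w^+-p\|^2\le\tfrac14\|w-p\|^2+81n^2\xi^2.$$

Start from $w=y$, take $\xi=\Gamma^{-O(1)}$, and run $O(\log\Gamma)$ epochs. By Markov's inequality and a union bound, with probability at least $0.9$ all $J$ calls reach the required accuracy and all inner iterates have norm $\Gamma^{O(1)}$. The protocol aborts if an iterate leaves this range. Each iterate then costs $O(d\log\Gamma)$ bits.

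*Sharing the gradients.* Without smoothness, $\nabla f_i(w)$ can be very large. However,
$$\|\nabla f_i(w)-\nabla f_j(w)\|\le2G+2\sqrt n\,\delta\|w-x_*\|\le D$$
for a known $D=\Gamma^{O(1)}$. We use the coloring idea of Davies et al. (2021).

Fix a maximal $\frac\xi2$-separated subset of $\mathbb R^d$. Color it greedily so that distinct points within distance $2D+\xi$ receive different colors. By the volume bound, $2^{O(d\log\Gamma)}$ colors suffice. At the start of an epoch, each client writes the color of the point nearest to its gradient. Every other client recovers this point, because it is the only point of that color within $D+\xi/2$ of its own gradient.

Client $i$ thus knows $\nabla\psi_i(w)$ to within $\xi/2$. Since $\gamma\le1$ and the proximal map is nonexpansive, rounding its output to accuracy $\xi/2$ keeps the total error at most $\xi$.

There are $O(J\log\Gamma)$ epochs. Each has $25n$ messages of $O(d\log\Gamma)$ bits. Since $n\sqrt\lambda=n^{3/4}\sqrt\kappa$, the theorem follows. ∎
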